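# A SHORT PROOF OF THE EQUIVALENCE OF SEQUENTIAL COMPOSITIONAL, BAYESIAN AND RECURSIVE FACTORIZATION MODELS

Claude

*Autonomous unpublished manuscript*

For finite-valued variables, Malvestuto proved that sequential compositional models, recursive factorization models and Bayesian models have the same representation power. We derive this theorem from one observation: the formal product attached to a sequence of probability distributions has total mass at most one, and its mass is one exactly when the distributions can be composed from left to right. No positivity assumption is needed. We also give a direct proof, without d-separation, of Malvestuto's linear-time test for conditional independence, for variables with at least two values each.

*Keywords:* Bayesian model, compositional model, conditional independence, recursive model, sequential expression

*Classification:* 60E99, 68T37

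## 1. INTRODUCTION

Jiroušek [5, 7] introduced compositional models as a way of assembling a multidimensional distribution from low-dimensional ones. He described in [6] how to pass between Bayesian networks and his *perfect sequences*, under the standing assumption that all compositions are defined. Jiroušek and Kratochvíl [8] showed that every Bayesian model is generated by a sequential expression. Malvestuto [11] then introduced recursive factorization models and proved that the three formalisms have the same representation power (Theorems 6.3 and 6.5 and Corollary 6.6 in [11]).

The delicate part of this theorem is the treatment of zero probabilities, since a composition may be undefined even when it is built from marginals of a single distribution. In [11] supports are computed in relational algebra, and definedness is checked by an induction along a syntax tree.

We replace both tools with a comparison of total masses. Each undefined composition makes the formal product lose mass, and lost mass is never recovered. A product that equals a probability distribution has lost none, so all its compositions are defined. The whole proof consists of this lemma, three short implications and a telescoping product. It uses only finite sums, and needs neither perfect sequences nor Markov properties.

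The mass criterion is elementary, but we have not seen it used for this purpose. The other ingredients are known. The formal product appears in [9, 11]. Identity (4) below is computed in the proof of Lemma 6.2 in [11], and it also underlies Jiroušek's transformation of a sequence into a perfect one [7]. The passage to digraphs is the chain rule, as in [11].

The second result of [11] is a graphical test for conditional independence (Theorem 7.4 there). It is deduced from the soundness and completeness of the separation criteria for Bayesian models [4, 10], and its running time from [13]. We prove it without these results. For soundness we follow Lauritzen et al. [10]; similar pruning tests appear in [1, 2]. For completeness we borrow from Geiger and Pearl [3] and Meek [12] the idea of working with a minimal connection. They first extract a singly connected subgraph. We avoid that step by using products of random bits, and finish with a $2\times2$ determinant. Directed paths that avoid the conditioning set, which we use here, also occur in [14].

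Section 2 fixes the definitions, Section 3 proves the equivalence theorem, and Section 4 treats conditional independence. Section 5 closes with a question.

## 2. PRELIMINARIES

### 2.1. Probability distributions and their composition

All variables take finitely many values. A *function on* a set $X$ of variables is a non-negative function of the configurations of $X$; we also regard it as a function on any superset of $X$. If $g$ is a function on $X$ and $Y\subseteq X$, the *marginal* $g^{\downarrow Y}$ is obtained by summing out $X\setminus Y$. The number $g^{\downarrow\emptyset}$ is the *mass* of $g$, and a *probability distribution* is a function of mass one. The *support* $\|g\|$ is the set of configurations where $g>0$. We put $0/0=0$.

Let $g$ and $h$ be probability distributions on $X$ and $Y$. Their *composition* is defined if and only if $h^{\downarrow X\cap Y}>0$ on $\|g\|$, and it is then

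$$g\triangleright h=g\times\frac{h}{h^{\downarrow X\cap Y}}.$$

### 2.2. The three models

Let $\sigma=(X_1,\dots,X_n)$ be a sequence of non-empty sets of variables. Put $V_0=\emptyset$ and

$$V_i=X_1\cup\dots\cup X_i,\qquad \partial X_i=X_i\cap V_{i-1},\qquad N_i=X_i\setminus\partial X_i .$$

Every variable of $V=V_n$ lies in exactly one $N_i$, and we say that the index $i$ *introduces* it. The sequence is *reduced* if no $N_i$ is empty. This is assumed in [11], but we shall not need it.

An *interpretation* is a list $I=(f_1,\dots,f_n)$, where $f_i$ is a probability distribution on $X_i$. It is *valid* if all the compositions in $(\dots(f_1\triangleright f_2)\triangleright\dots)\triangleright f_n$ are defined, and the result is then its *value*. Every interpretation, valid or not, has a *formal product*

$$P[I]=\prod_{i=1}^n\frac{f_i}{f_i^{\downarrow\partial X_i}}.$$

For a probability distribution $f$ on $V$, let $I_f=(f^{\downarrow X_1},\dots,f^{\downarrow X_n})$.

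- $f$ is conformal to the *sequential compositional model* generated by $\sigma$ if it is the value of a valid interpretation.

- $f$ is conformal to the *recursive (factorization) model* generated by $\sigma$ if $f=P[I_f]$, that is,
$$f=\prod_{i=1}^n\frac{f^{\downarrow X_i}}{f^{\downarrow\partial X_i}}. \tag{1}$$
In [11] this is written as two conditions: (1) holds on $\|f\|$, and $f$ is positive exactly where all the $f^{\downarrow X_i}$ are. The two forms agree, because the right-hand side of (1) is positive exactly where all the $f^{\downarrow X_i}$ are.

- $f$ is conformal to the *Bayesian model* generated by an acyclic digraph (*dag*) $\mathcal D$ on $V$ if
$$f=\prod_{A\in V}\frac{f^{\downarrow\{A\}\cup pa(A)}}{f^{\downarrow pa(A)}}, \tag{2}$$
where $pa(A)$ is the set of parents of $A$ in $\mathcal D$.

We identify a model with the set of distributions conformal to it.

**Example 2.1.** Let $\sigma=(A,B,ABC)$, and let $f$ make $A=B$ a fair bit and $C$ a constant. The composition $f^{\downarrow A}\triangleright f^{\downarrow B}$ gives positive probability to $A\ne B$, so it cannot be composed with $f^{\downarrow ABC}$. Thus $I_f$ is not valid. The mass of $P[I_f]$ is $1/2$.

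## 3. RECURSIVE FACTORIZATION MODELS

### 3.1. Recursive models vs. sequential compositional models

The next lemma shows that the loss of mass in Example 2.1 is always the sign of an invalid interpretation.

**Lemma 3.1.** Let $I=(f_1,\dots,f_n)$ be an interpretation.

(*i*) The mass of $P[I]$ is at most one, with equality if and only if $I$ is valid.

(*ii*) If $I$ is valid, then its value $f$ equals $P[I]$, and
$$f^{\downarrow X_i}=f^{\downarrow\partial X_i}\times\frac{f_i}{f_i^{\downarrow\partial X_i}}\qquad(1\le i\le n).$$

*Proof.* Put $q_i=f_i/f_i^{\downarrow\partial X_i}$, $p_0=1$ and $p_i=p_{i-1}q_i$, so that $p_n=P[I]$. Since $p_{i-1}$ is a function on $V_{i-1}$, summing out $N_i$ gives

$$p_i^{\downarrow V_{i-1}}=\begin{cases}p_{i-1}&\text{where } f_i^{\downarrow\partial X_i}>0,\\ 0&\text{elsewhere.}\end{cases} \tag{3}$$

So the masses of $p_0,p_1,\dots,p_n$ start at one and never increase. Step $i$ loses no mass exactly when $f_i^{\downarrow\partial X_i}>0$ on $\|p_{i-1}\|$. If $p_{i-1}$ has mass one, this is the condition for $p_{i-1}\triangleright f_i$ to be defined, and then $p_{i-1}\triangleright f_i=p_i$. Hence $I$ is valid if and only if no mass is lost, in which case its value is $f=p_n$.

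In that case (3) reads $p_i^{\downarrow V_{i-1}}=p_{i-1}$, so every $p_i$ is a marginal of $f$. Summing $p_i=p_{i-1}q_i$ over $V_{i-1}\setminus\partial X_i$, on which $q_i$ does not depend, we get

$$f^{\downarrow X_i}=f^{\downarrow\partial X_i}\,q_i. \tag{4}$$

□

**Theorem 3.2.** For a sequence $\sigma$ and a probability distribution $f$ on $V$, the following are equivalent:

(*a*) $f$ is conformal to the sequential compositional model generated by $\sigma$;

(*b*) equation (1) holds on $\|f\|$;

(*c*) $f$ is conformal to the recursive model generated by $\sigma$.

When they hold, $I_f$ is valid and has value $f$.

*Proof.* (*a*)⇒(*b*). By Lemma 3.1, $f=q_1\cdots q_n$. All marginals of $f$ are positive on $\|f\|$, so (4) gives $q_i=f^{\downarrow X_i}/f^{\downarrow\partial X_i}$ there.

(*b*)⇒(*c*). We have $P[I_f]\ge f$ everywhere, while the mass of $P[I_f]$ is at most that of $f$. Hence $P[I_f]=f$.

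(*c*)⇒(*a*). The product $P[I_f]=f$ has mass one, so by Lemma 3.1 the interpretation $I_f$ is valid and has value $f$. □

### 3.2. Recursive models vs. Bayesian models

Order each $N_i$ arbitrarily. Give each variable of $N_i$ as parents the variables of $\partial X_i$ and its own predecessors in $N_i$. Parents precede their children in the list $N_1,\dots,N_n$, so the result is a dag. As in [11], we say that it is *associated with* $\sigma$.

**Theorem 3.3.** (*i*) Every Bayesian model is the recursive model generated by a reduced sequence.

(*ii*) The recursive model generated by a sequence $\sigma$ is the Bayesian model generated by any dag associated with $\sigma$.

*Proof.* (*i*) List the vertices of a dag $\mathcal D$ as $A_1,A_2,\dots$ with parents before children, and let $\sigma_{\mathcal D}$ have terms $X_j=\{A_j\}\cup pa(A_j)$. Then $N_j=\{A_j\}$ and $\partial X_j=pa(A_j)$, so equation (1) for $\sigma_{\mathcal D}$ is equation (2).

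(*ii*) Let $\mathcal D$ be associated with $\sigma$. By Theorem 3.2, applied to $\sigma$ and to $\sigma_{\mathcal D}$, it is enough to show that the right-hand sides of (1) and (2) agree on $\|f\|$ for every $f$. There no marginal vanishes, and for each $i$ the product telescopes:

$$\prod_{A\in N_i}\frac{f^{\downarrow\{A\}\cup pa(A)}}{f^{\downarrow pa(A)}}=\frac{f^{\downarrow X_i}}{f^{\downarrow\partial X_i}}.$$

□

The two theorems together give the main result of [11].

**Corollary 3.4.** Sequential compositional models, recursive models and Bayesian models have the same representation power: a set of probability distributions on $V$ is a model of one of these kinds if and only if it is a model of each of the other two. The generating sequence can always be taken to be reduced.

**Remark 3.5.** By Theorem 3.2, the support condition in the original definition of a recursive model is redundant. Moreover, suppose that a probability distribution $f$ agrees on its support with any formal product $P[I]$. The same comparison of masses gives $f=P[I]$, so $I$ is valid and $f$ is conformal to the recursive model. This covers the *regular expressions* of Lemma 6.2 in [11], whose values are by definition given by formal products.

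## 4. MARKOV PROPERTIES OF RECURSIVE MODELS

In this section every variable has at least two values, two of which are called $0$ and $1$. Let $X,Y,Z$ be disjoint subsets of $V$, and let $U=X\cup Y\cup Z$. The conditional independence $X\perp\!\!\!\perp Y\mid Z$ is *valid* in the recursive model generated by $\sigma$ if every conformal $f$ satisfies

$$f^{\downarrow U}\times f^{\downarrow Z}=f^{\downarrow X\cup Z}\times f^{\downarrow Y\cup Z}. \tag{5}$$

We first recover the usual description of the model by conditional probability tables. A function $k_i$ on $X_i$ is a *kernel* if $k_i^{\downarrow\partial X_i}=1$ everywhere.

**Lemma 4.1.** The recursive model generated by $\sigma$ consists of the products $k_1\cdots k_n$ of kernels.

*Proof.* Summing out $N_n,\dots,N_1$ shows that a product of kernels has mass one. It equals $P[I]$, where $f_i$ is $k_i$ divided by the number of configurations of $\partial X_i$. So it is conformal, by Lemma 3.1 and Theorem 3.2.

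Conversely, let $f$ satisfy (1). Turn the $i$th factor into a kernel by making it uniform on $N_i$ wherever its denominator vanishes. The new product is at least $f$ and has mass one, so it equals $f$. □

### 4.1. The reduction

Start with $W=U$. For $i=n,\dots,1$, if $N_i$ meets $W$, call $i$ *live* and add $\partial X_i$ to $W$. The final set $W$ satisfies

$$i\text{ is live}\iff N_i\cap W\neq\emptyset,\qquad\quad W=U\cup\bigcup_{i\text{ live}}\partial X_i. \tag{6}$$

Since $N_i$ can meet $\partial X_j$ only for $j>i$, these conditions determine $N_n\cap W,\dots,N_1\cap W$ in turn. So (6) has only one solution. Let $\mathcal H$ be the bipartite graph on the variables of $W$ and the live indices, in which $i$ is adjacent to the variables of $X_i\cap W$.

The test in [11] is stated for the output of a *selective reduction*. This procedure starts from the bipartite graph joining every index $i$ to the variables of $X_i$. For as long as possible, it deletes either a variable outside $U$ that has exactly one neighbour, or an index $i$ whose set of neighbours is $\partial X_i$.

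**Lemma 4.2.** The output of the selective reduction is $\mathcal H$.

*Proof.* An index $i$ cannot be deleted while a variable of $N_i$ remains. So every remaining variable is adjacent to the index that introduces it. While $i$ remains, each variable of $\partial X_i$ therefore has two neighbours and cannot be deleted. Hence $i$ becomes deletable exactly when all of $N_i$ has gone.

At the end, a surviving variable outside $U$ has a second neighbour $i$, so it lies in $\partial X_i$. Thus the surviving variables and indices satisfy (6). □

### 4.2. The separation criterion

**Theorem 4.3.** Assume that every variable has at least two values. Then $X\perp\!\!\!\perp Y\mid Z$ is valid in the recursive model generated by $\sigma$ if and only if every path from $X$ to $Y$ in $\mathcal H$ meets $Z$. This can be decided in time $O(|X_1|+\dots+|X_n|)$.

*Proof.* (*If*) Write $f=k_1\cdots k_n$, and sum out $N_n\setminus W,\dots,N_1\setminus W$ in this order. By (6), step $i$ turns $k_i$ into $1$ if $i$ is not live, and into a function on $X_i\cap W$ if $i$ is live. No other factor is affected: the earlier ones are functions on $V_{i-1}$, and the later ones are already functions on $W$.

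Let $X^*$ be the set of variables reachable from $X$ in $\mathcal H$ without meeting $Z$, and let $Y^*=W\setminus(X^*\cup Z)$. Then $X\subseteq X^*$ and $Y\subseteq Y^*$, and no index is adjacent to both $X^*$ and $Y^*$. So $f^{\downarrow W}$ is a function on $X^*\cup Z$ times a function on $Y^*\cup Z$. Summing out $X^*\setminus X$ and $Y^*\setminus Y$ gives $f^{\downarrow U}=\alpha\beta$, with $\alpha$ on $X\cup Z$ and $\beta$ on $Y\cup Z$. Both sides of (5) then equal $\alpha\beta\,\alpha^{\downarrow Z}\beta^{\downarrow Z}$.

(*Only if*) Suppose that some path from $X$ to $Y$ in $\mathcal H$ avoids $Z$. We construct a conformal distribution that violates (5).

*Step 1: a shortest chain.* Write $h\to i$ if $N_h$ meets $\partial X_i\setminus Z$; this implies $h<i$. Let $\preceq$ be the reflexive and transitive closure of $\to$. Call two indices *linked* if they have a common lower bound under $\preceq$, and call $i$ *anchored* if $N_i$ meets $U$. We need two facts.

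- If $X_i$ and $X_{i'}$ share a variable outside $Z$, then $i$ and $i'$ are linked, because the index introducing that variable lies below both.
- Every live index lies below an anchored one. Indeed, if a live $i$ is not anchored, then $N_i$ meets $W\setminus U$. By (6), $i\to l$ for some live $l>i$, and we repeat the argument with $l$.

A *chain* is a sequence $t_0,\dots,t_m$ of anchored indices, with $m\ge1$ and repetitions allowed, such that consecutive indices are linked, $N_{t_0}$ meets $X$, and $N_{t_m}$ meets $Y$.

A chain exists. List the index introducing the first variable of the path, then the indices on the path, then the index introducing its last variable. Consecutive entries are linked. They stay linked when each index on the path is replaced with an anchored index above it.

Take a shortest chain, and for $1\le j\le m$ choose a common lower bound $s_j$ of $t_{j-1}$ and $t_j$. Then:

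(C1) for $0<l<m$ the set $N_{t_l}$ meets $Z$, since otherwise it would meet $X$ or $Y$ and the chain could start or end at $t_l$;

(C2) $s_j\preceq t_l$ only for $l\in\{j-1,j\}$, since otherwise $t_l$ would be linked to both $t_{j-1}$ and $t_j$, and part of the chain could be skipped.

*Step 2: the distribution.* Let $b_1,\dots,b_m$ be independent fair bits, and put

$$a_i=\prod_{j:\ s_j\preceq i}b_j\qquad(1\le i\le n),$$

an empty product being $1$. Give the value $a_i$ to every variable of $N_i\setminus Z$. Give the variables of $N_i\cap Z$ the value $a_i$ if $i\in\{t_1,\dots,t_{m-1}\}$, and the value $0$ otherwise. Let $f$ be the resulting distribution on $V$.

Since $b_j^2=b_j$, the definition of $\preceq$ shows that $a_i$ is the product of the values of the variables in $\partial X_i\setminus Z$ and of the bits $b_j$ with $s_j=i$. The variables of $V_{i-1}$ depend only on bits with $s_j<i$. So the conditional distribution of $N_i$ given $V_{i-1}$ depends only on $\partial X_i$. Hence $f$ is a product of kernels, and it is conformal by Lemma 4.1.

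*Step 3: dependence.* By (C2),

$$a_{t_0}=b_1,\qquad a_{t_l}=b_lb_{l+1}\quad(0<l<m),\qquad a_{t_m}=b_m.$$

Choose $A\in X\cap N_{t_0}$ and $B\in Y\cap N_{t_m}$, so that $A=b_1$ and $B=b_m$. Let $E$ be the event that all variables of $Z$ equal $0$. By (C1), $E$ occurs exactly when no two consecutive bits are both $1$. Counting such strings by their first and last bits, we find

$$\Big(\Pr(A=a,\,B=b,\,E)\Big)_{a,b\in\{0,1\}}=2^{-m}\begin{pmatrix}1&1\\1&0\end{pmatrix}^{m-1}.$$

This matrix is non-singular. But (5) would give

$$\Pr(A=a,B=b,E)\,\Pr(E)=\Pr(A=a,E)\,\Pr(B=b,E)$$

with $\Pr(E)>0$, so the matrix would have rank at most one. Therefore (5) fails.

(*Running time*) A forward pass over $\sigma$ finds the sets $N_i$ and $\partial X_i$, and the backward pass of Section 4.1 finds $\mathcal H$. A breadth-first search from $X$ that never enters $Z$ then tests separation. Each of the three takes linear time. □

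**Example 4.4.** Let $\sigma=(A,B,ABC,CD)$, $X=\{A\}$ and $Y=\{B\}$. For $Z=\emptyset$ only the indices $1$ and $2$ are live, so the independence is valid. For $Z=\{D\}$ all indices are live, and the shortest chain is $1,4,2$. The construction gives $A=b_1$, $B=b_2$ and $C=D=b_1b_2$. Given $D=0$, each of $A=1$ and $B=1$ is possible, but they cannot occur together.

**Remark 4.5.** Lemma 7.3 in [11] identifies $W$ with the smallest ancestral set containing $U$ in an associated dag. That requires the dag to be chosen according to $U$. For $\sigma=(AB)$ and $U=\{B\}$ we have $W=\{B\}$, although $A$ is an ancestor of $B$ in the associated dag $A\to B$. The proof above involves no such choice.

## 5. FUTURE RESEARCH

Lemma 3.1 concerns left-to-right composition only. With other bracketings, mass lost inside a subexpression can be restored by a later division. For example, let $f_1,f_2,f_3$ be distributions of one binary variable, with $f_2$ uniform and $f_1=f_3$ concentrated at $0$. Then $f_2\triangleright f_3$ is undefined, yet applying the composition formula formally to $f_1\triangleright(f_2\triangleright f_3)$ gives a function of mass one. It would be useful to know for which of the compositional expressions of [11] validity can still be read from the final mass alone.
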